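\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf 1}

\title{Time Averages of Stochastic Multiplicative Weights\\ Need Not Converge in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bailey, Nagarajan and Piliouras showed that when two agents run stochastic multiplicative weights with a small fixed learning rate in a zero-sum game without ties in any row or column, every subsequential limit of the time-averaged law is a mixture of pure strategies. We show that the passage to subsequences cannot be avoided. We construct one such game in which, for every learning rate and suitable fully mixed initial strategies, the \emph{expected} time-average frequency of a fixed set of actions falls below $9\%$ and rises above $91\%$ infinitely often. In a smaller game, the time averages diverge with positive probability from an open set of initial strategies that accumulates at the uniform Nash equilibrium. Both games have a continuum of equilibria.
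\end{abstract}

\begin{figure}[!h]\centering
\begin{tikzpicture}[xscale=.9,yscale=1.3]
\draw[->](0,0)--(12.4,0) node[right]{$\log t$};
\draw[->](0,0)--(0,1.55) node[left]{$\varphi$};
\foreach \n in {0,4,8}{
\draw[thick,domain=0:2,samples=57] plot({\x+\n},{abs(2-2.383*exp(-0.6094*\x))});
\draw[thick,domain=2:4] plot({\x+\n},{4.383*exp(-0.6094*\x)});}
\end{tikzpicture}
\caption{The Function in Theorem~\ref{thm:profile}. Up to Scaling and a Small Error, it Is the Probability that Agent 1 Plays in a Fixed Set of Actions in Round $t$. It Repeats Whenever $t$ Grows by a Factor of About 131.}
\end{figure}

\section{Introduction}

The classical guarantee for the Multiplicative Weights Update (MWU) in zero-sum games concerns time averages, which become approximate equilibria \cite{FS}. The iterates behave differently. With a fixed learning rate they move away from interior equilibria \cite{BP} and depend chaotically on the initial strategies \cite{CP}.

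Bailey, Nagarajan and Piliouras \cite{BNP} proposed a statistical description of this motion. When actions are sampled, MWU is a Markov chain, and one can average its laws over the first $T$ rounds. Their main result \cite[Theorem 8]{BNP} says that, for small learning rates, these averages have a convergent subsequence and every subsequential limit is supported on pure profiles. It is stated for matrices with distinct entries, and they note that distinct entries within each row and each column suffice. To predict how often each pure profile is played, one needs the whole sequence to converge.

\textit{Do the statistics of stochastic MWU in a zero-sum game eventually settle?}

There are reasons to expect so. With an interior equilibrium, the continuous-time dynamics preserve volume and a coercive energy \cite{MPP}, so by Birkhoff's theorem their time averages converge from almost every start. One would also expect sampling noise to erase any oscillation once expectations are taken.

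Related work on stochastic learning studies stability and the possible limits of the iterates \cite{GVM,DGR,CLM}. Divergent averages are familiar in games that are \emph{not} zero-sum, both for fictitious play \cite{Shapley,Jordan,GH} and for MWU \cite{DFPPV}. The closest zero-sum result we know is due to Moon \cite{Moon}, who shows that fictitious play can fail to converge to a single equilibrium. It concerns exact best responses, where the oscillation does not have to survive sampling noise and the taking of expectations.

{\bf Our results and techniques.}
The answer is no. In one fixed game with distinct entries in each row and column, for every learning rate and suitable initial strategies, an expected frequency swings between less than $0.09$ and more than $0.91$ forever (Theorem~\ref{thm:main}). If the game may depend on the learning rate, almost the same swing occurs from the uniform start (Corollary~\ref{cor:uniform}).

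The building block is an explicit version of Matching Pennies with ten coins. For suitable starts we compute the probability of a fixed set of actions in every late round, to any prescribed accuracy, and find a periodic function of $\log t$ (Theorem~\ref{thm:profile}). Divergence along sample paths has positive probability from an open set of starts (Theorem~\ref{thm:open}).

In this game the agents take turns flipping all their coins. A correlation between two coins in the initial strategy shifts their flipping times by a bounded amount, and it does so at every turn. We tune the payoffs so that these shifts accumulate. We then choose the correlations so that the accumulated shifts follow fictitious play in a \emph{non-zero-sum} game, the four-player form of Jordan's example \cite{Jordan}. Its expanding cycle is also known from the feedback loops of Glass and Pasternack \cite{GP}. The embedding is a piecewise linear form of the classical lift of a vector field to a Hamiltonian system. Effects of discrete time are removed by an entropy argument of the kind used for random walks in \cite{KV,BDKY}.

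\section{Preliminaries \& Model}

\subsection{Zero-Sum Games}
Agents 1 and 2 choose actions $\sigma$ and $\tau$ from finite sets and receive $A(\sigma,\tau)$ and $-A(\sigma,\tau)$. The game is \emph{tie-free} if each row and each column of $A$ has distinct entries.

\subsection{Stochastic MWU}
Fix a learning rate $\eta>0$ and fully mixed strategies $X^0=(X_1^0,X_2^0)$. In round $t\ge0$ the agents independently draw $\sigma^t\sim X_1^t$ and $\tau^t\sim X_2^t$, and update by
\begin{equation}\tag{Stochastic MWU}
X_1^{t+1}(\sigma)\propto X_1^t(\sigma)e^{\eta A(\sigma,\tau^t)},\qquad
X_2^{t+1}(\tau)\propto X_2^t(\tau)e^{-\eta A(\sigma^t,\tau)}.
\end{equation}

\subsection{Time Averages}
Let $\bar X^T=\frac1T\sum_{t<T}X^t$, and let $\mu_T$ be the average of the laws of $X^0,\dots,X^{T-1}$. For a set $S$ of actions of agent 1, put
\[
F_T(S)=\frac1T\sum_{t<T}P(\sigma^t\in S)=E[\bar X_1^T(S)].
\]
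This is the integral of a continuous function against $\mu_T$. So if $F_T(S)$ diverges, then $\mu_T$ has no weak limit, and $\bar X^T$ has no limit even in distribution.

\section{Averages That Oscillate Forever}

\begin{theorem}\label{thm:main}
There are a tie-free 2-agent zero-sum game with a fully mixed Nash equilibrium and a set $S$ of actions of agent 1 with the following property. For every $\eta>0$ there are fully mixed initial strategies for which
\[
\liminf_{T\to\infty}F_T(S)<0.09,\qquad \limsup_{T\to\infty}F_T(S)>0.91 .
\]
\end{theorem}

\begin{corollary}\label{cor:uniform}
For every $\eta>0$ there are a tie-free 2-agent zero-sum game and a set $S$ such that, from uniform initial strategies, $\liminf F_T(S)<0.1$ and $\limsup F_T(S)>0.9$.
\end{corollary}

The game in Theorem~\ref{thm:main} does not depend on $\eta$, so no smallness condition on the learning rate restores convergence. It consists of many copies of the game of the next section, played side by side. Each copy has a small oscillation whose phase we control, and the law of large numbers amplifies it. Both proofs are in Appendix~\ref{app:amplify}.

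\section{Matching Pennies with Ten Coins}

Each agent chooses a vector of coins in $\{-1,1\}^{10}$. Let $r_a=(10^6+2^a)/(10^7+2046)$ for $1\le a\le 10$. These numbers sum to $1$, and each is within $0.1\%$ of $1/10$. Write $\langle u,v\rangle=\sum_a r_au_av_a$ and $\bar u=\langle u,\one\rangle$. With $\gamma=1/\sqrt2$, define
\begin{equation}\tag{Ten-Coin Game}
Ru=\gamma u+(1-\gamma)\bar u\one,\qquad A(\sigma,\tau)=\langle\sigma,R\tau\rangle .
\end{equation}
Any profile in which every coin is fair is a Nash equilibrium.

The game is tie-free. Since $\gamma$ is irrational, $A(\sigma,\tau)=A(\sigma',\tau)$ forces $\langle\sigma-\sigma',\tau\rangle=0$. The $r_a$ have distinct subset sums, so $\sigma=\sigma'$. The same holds for rows because $A$ is symmetric.

Let $\lambda=1.839\ldots$ be the real root of $\lambda^3=\lambda^2+\lambda+1$, so that $\lambda^4=2\lambda^3-1$. Define a continuous function on $(0,\infty)$ by $\varphi(\lambda^4u)=\varphi(u)$ and
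\[
\varphi(u)=\begin{cases}|2-(\lambda+\lambda^{-1})/u|,&1\le u\le\lambda^2,\\ (\lambda^3-\lambda)/u,&\lambda^2\le u\le\lambda^4.\end{cases}
\]

\begin{theorem}\label{thm:profile}
Let $\eta>0$, $0<\rho\le10^{-3}$ and $\alpha>0$. Let $k_0$ be any sufficiently large multiple of $4$, and put $s_0=4k_0/(5\lambda^2)$. The ten-coin game has fully mixed initial strategies such that, for all large $t$,
\[
\Big|P(\sigma_1^t\ne\sigma_3^t)-\frac\rho4\,\varphi\big(\sqrt{2t}/s_0\big)\Big|\le\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:open}
For every $\eta>0$, the ten-coin game has an open set of initial profiles, whose closure contains the uniform profile, from which $\bar X^T$ diverges with positive probability.
\end{theorem}

We first replace the dynamics by a Markov chain that records when the coins flip (Appendix~\ref{app:sweep}). We show that this chain obeys a differential equation up to small errors (Appendix~\ref{app:average}) and stays near an expanding spiral (Appendix~\ref{app:track}). The two theorems follow in Appendix~\ref{app:profile}.

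\subsection{Constructing the Markov Chain of Sweeps}

For functions $W_1,W_2$ on $\{-1,1\}^{10}$ and \emph{fields} $U_1^t,U_2^t\in\mathbb R^{10}$, stochastic MWU takes the form
\[
X_i^t(\sigma)\propto e^{\eta[W_i(\sigma)+\langle\sigma,U_i^t\rangle]},\qquad U_1^{t+1}=U_1^t+R\tau^t,\qquad U_2^{t+1}=U_2^t-R\sigma^t .
\]
While one agent plays $\pm\one$, all fields of the other move at unit speed, and its coins flip as they cross zero. We call such an episode a \emph{sweep}. The \emph{mover} in sweep $k$ is agent 1 if $k$ is even and agent 2 if $k$ is odd. It passes from $-\varepsilon_k\one$ to $\varepsilon_k\one$, where $\varepsilon_k=1,-1,-1,1$ for $k\equiv0,1,2,3\pmod 4$. Its field in round $t$ is $\varepsilon_k(t\one-\theta^k)$, where $\theta^k\in\mathbb R^{10}$ lists the crossing times.

The \emph{sweep chain} idealizes this picture by letting each sweep run over all of $\mathbb Z$. Given $(\theta^{k-1},\theta^k)$, draw independent $\zeta^t\in\{-1,1\}^{10}$ for $t\in\mathbb Z$, with
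\[
P(\zeta^t=\zeta)\propto \exp\big(\eta[W_i(\varepsilon_k\zeta)+\langle\zeta,t\one-\theta^k\rangle]\big),
\]
where $i$ is the mover. Then set
\begin{equation}\label{eq:chain}
N_a^k=\#\{t\ge0:\zeta_a^t=-1\}-\#\{t<0:\zeta^t_a=1\},\qquad \theta^{k+1}=2RN^k-\theta^{k-1}.
\end{equation}
Thus $N^k_a$ is the effective time at which coin $a$ flips.

Put $\xi^k=N^k-\theta^k-\frac12\one$ and $d^k=\bar\theta^k-\bar\theta^{k-1}$. By \eqref{eq:chain},
\begin{equation}\label{eq:clock}
d^{k+1}=d^k+1+2\bar\xi^k ,
\end{equation}
while modulo multiples of $\one$ we have $\theta^{k+1}+\theta^{k-1}\equiv\sqrt2(\theta^k+\xi^k)$. The latter is a forced rotation by $\pi/4$. Fix $0<\rho\le10^{-3}$ and define the amplitudes $q^k,p^k\in\mathbb R^{10}$ by
\begin{equation}\label{eq:frame}
\theta^l\equiv\rho\big(q^k\cos\tfrac{\pi l}4+p^k\sin\tfrac{\pi l}4\big)\quad(l=k-1,k),\qquad q_5^k=p_6^k=0 .
\end{equation}
Variation of constants gives
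\begin{equation}\label{eq:qp}
q^{k+1}_a-q^k_a=-\tfrac2\rho\sin\tfrac{\pi k}4\,(\xi_a^k-\xi^k_5),\qquad
p^{k+1}_a-p^k_a=\tfrac2\rho\cos\tfrac{\pi k}4\,(\xi_a^k-\xi^k_6).
\end{equation}

\subsection{Constructing the Initial Strategies}\label{sec:start}

Coins $1,\dots,6$ form the \emph{core}, and coins $7,\dots,10$ are \emph{markers}. Let
\begin{align*}
w_0&=\tfrac34(\sigma_7+\sigma_{10})(\sigma_8+\sigma_9)-\sigma_7\sigma_{10}-\sigma_8\sigma_9,\\
w_+&=r_2\sigma_1(\sigma_2-\sigma_5)+r_4\sigma_3(\sigma_4-\sigma_5),\\
w_-&=-r_3\sigma_2(\sigma_3-\sigma_6)+r_1\sigma_4(\sigma_1-\sigma_6),\\
w&=2\rho\Big(w_0+\tfrac{1+\sigma_7\sigma_8}2\,w_++\tfrac{1-\sigma_7\sigma_8}2\,w_-\Big).
\end{align*}
Note that $w(-\sigma)=w(\sigma)$. We assume $\|W_1-w\|_\infty\le\delta$ and $\|W_2\|_\infty\le\delta$, where $0\le\delta\le1$. Theorem~\ref{thm:profile} uses $\delta=0$.

Let $J^\pm_{ab}$ be the coefficient of $\sigma_a\sigma_b$ in $w_0+w_\pm$. We will show that, as functions of $k$, the amplitudes approximately solve
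\begin{equation}\label{eq:ode}
\dot p_a=\frac1{r_a}\sum_bJ^+_{ab}\sgn(q_b-q_a),\qquad \dot q_a=-\frac1{r_a}\sum_bJ^-_{ab}\sgn(p_b-p_a).
\end{equation}
The \emph{arguments} of a coordinate are the differences that occur with nonzero coefficient in its equation.

By substitution, the marker equations have the solution $(kq^*,kp^*)$, where
\[
(q^*_7,\dots,q^*_{10})=\big(\tfrac{-1}{r_7},\tfrac{-1}{2r_8},\tfrac1{2r_9},\tfrac1{r_{10}}\big),\qquad
(p^*_7,\dots,p^*_{10})=\big(\tfrac1{2r_7},\tfrac{-1}{r_8},\tfrac1{r_9},\tfrac{-1}{2r_{10}}\big).
\]
These vectors are close to $(-10,-5,5,10)$ and $(5,-10,10,-5)$. Call sweep $k$ \emph{regular} if the marker coordinates of $q^k,p^k$ are within $k/2$ of $kq^*,kp^*$, and the core coordinates have absolute value at most $4k$. Coins 7 and 8 then lie on the same side of the core in $q$ and on opposite sides in $p$. This is how the markers select $w_+$ or $w_-$.

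For the core, write
\[
(x_1,x_2,x_3,x_4)=(q_1,p_2,q_3,p_4),\qquad (y_2,y_3,y_4,y_5)=(q_2,p_3,q_4,p_1),
\]
and extend to all integer indices by $x_{j+4}=-x_j$ and $y_{j+4}=-y_j$. Then \eqref{eq:ode} reads
\begin{equation}\label{eq:core}
\dot x_{j+1}=\sgn(x_j-y_{j+1}),\qquad \dot y_j=\omega_j\big(\sgn(x_j-y_{j+1})-\sgn x_j\big),
\end{equation}
with constants $|\omega_j|\le1.05$. The remaining coordinates $p_5$ and $q_6$ have speed at most $2.1$. Their arguments are among the $x_j$, and they occur in no argument themselves.

On $y=0$, system \eqref{eq:core} is fictitious play in a ring of four players, in which three want to match their predecessor and one wants to differ. It has the spiral solution
\[
x_j^*(u)=u-\lambda^j\quad(\lambda^{j-1}\le u\le\lambda^{j+3}),\qquad x^*_{j+4}=-x_j^*,
\]
which is continuous because $\lambda^4=2\lambda^3-1$. It satisfies $|x_1^*(u)-x_3^*(u)|=u\varphi(u)$.

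We start the chain at sweep $k_0$, with $k_0$ and $s_0$ as in Theorem~\ref{thm:profile}. Put $x=s_0x^*(k_0/s_0)$, $y=0$ and $p_5=q_6=0$, and place the markers at $(k_0q^*,k_0p^*)$. Together with \eqref{eq:frame} and $\bar\theta^{k_0}=-\bar\theta^{k_0-1}=k_0/2$, this determines $(\theta^{k_0-1},\theta^{k_0})$. An \emph{admissible start} is any pair within $1$ of this one in every coordinate. The corresponding fields are $U_1^0=-\theta^{k_0}$ and $U_2^0=-\theta^{k_0-1}$.

\section{Conclusion}

Concentration on pure strategies does not give stochastic MWU limiting frequencies. In a tie-free zero-sum game, the initial strategies can drive an oscillation that survives both time averaging and expectation.

Our games are not generic. They have a continuum of equilibria, and they rely on the resonance $\gamma=1/\sqrt2$. Their entries are distinct within rows and columns but not across the whole matrix. It remains open whether $\mu_T$ converges for almost every game, or for every game with a unique equilibrium.

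\appendix

\section{Reduction to the Sweep Chain}\label{app:sweep}

In Appendices \ref{app:sweep}--\ref{app:profile}, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\eta$ and $\rho$. We always take $k_0$ large. Say that coin $a$ is \emph{wrong} in round $t$ of a sweep if $\zeta_a^t=1$ and $t<\theta_a$, or if $\zeta^t_a=-1$ and $t\ge\theta_a$.

\begin{lemma}\label{lem:sweep}
There are smooth $1$-periodic functions $\psi_a$ of mean zero such that, conditionally on $\theta^k=\theta$, the following hold.
\begin{enumerate}
\item[(a)] Coin $a$ is wrong in round $t$ with probability at most $Ce^{-c|t-\theta_a|}$, and $Ee^{|\xi_a^k|}\le C$.
\item[(b)] $P(N^k=\lceil\theta\rceil+z)\ge c$ for every $z\in\{0,1\}^{10}$.
\item[(c)] Let $\tilde w=w$ for even $k$ and $\tilde w=0$ for odd $k$, and let $\ell>0$. Consider all $\zeta$ with $\zeta_b=\sgn(\theta_a-\theta_b)$ whenever $|\theta_a-\theta_b|\ge\ell$. Suppose that, for each of them, turning $\zeta_a$ from $-1$ to $1$ changes $\tilde w$ by the same amount $-2r_ag$. Then
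\[
E\xi^k_a=g+\psi_a(\theta_a+g)+O(\delta+e^{-c\ell}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the other coins, the log-odds of $\zeta_a^t=1$ are $2\eta r_a(t-\theta_a)+O(1)$. Also, $|N_a^k-\lceil\theta_a\rceil|$ is at most the number of rounds in which coin $a$ is wrong. This is a sum of independent indicators with bounded total mean.

(b) Require that $\zeta_a^t=1$ exactly when $t\ge\lceil\theta_a\rceil+z_a$. In each round, the required vector has exponent within $O(1)$ of the maximum, so it has probability at least $c$. By (a) it also has probability at least $1-C\sum_ae^{-c|t-\theta_a|}$. The product over $t$ is therefore bounded below.

(c) Changing the weights by at most $\delta$ multiplies each probability of being wrong by a factor in $[e^{-2\eta\delta},e^{2\eta\delta}]$. This changes $EN_a^k$ by $O(\delta)$, so we may take $\delta=0$.

Let $\Lambda(u)=1/(1+e^{-2\eta r_au})$. For $|t-\theta_a|\le\ell/2$, part (a) and the hypothesis give $P(\zeta_a^t=1)=\Lambda(t-\theta_a-g)+O(e^{-c\ell})$. For other $t$, the error is $O(e^{-c|t-\theta_a|})$. Hence $EN_a^k=f(\theta_a+g)+O(e^{-c\ell})$, where
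\[
f(u)=\sum_{t\ge0}\big(1-\Lambda(t-u)\big)-\sum_{t<0}\Lambda(t-u).
\]
This function is smooth and satisfies $f(u+1)=f(u)+1$. Moreover $\int_0^1f=\int_{-1}^\infty(1-\Lambda)-\int_{-\infty}^{-1}\Lambda=1$. Take $\psi_a(u)=f(u)-u-\frac12$.
\end{proof}

Call sweep $k$ \emph{tame} if it is regular and $|d^k-k|\le k/20$. Its \emph{window} is $[T_k,T_{k+1})$, where $T_{k_0}=0$ and $T_{k+1}=\lceil\bar\theta^k+k/2\rceil$.

\begin{lemma}\label{lem:couple}
From an admissible start, stochastic MWU can be coupled with the sweep chain so that the following holds with probability tending to $1$ as $k_0\to\infty$. For as long as the sweeps are tame, in window $k$ the mover plays $\varepsilon_k\zeta^t$ and the other agent plays $\varepsilon_{k-1}\one$. Moreover, no coin $a$ is wrong in a round with $|t-\theta_a^k|>\sqrt k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sweep}(a), the last assertion fails in sweep $k$ with probability $O(e^{-c\sqrt k})$. Assume that it holds.

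Suppose inductively that at time $T_k$ the mover's field is $\varepsilon_k(T_k\one-\theta^k)$ and the other field is $\varepsilon_{k-1}(T_k\one-\theta^{k-1})$. While the other agent plays $\varepsilon_{k-1}\one$, the mover's field is $\varepsilon_k(t\one-\theta^k)$. So we may let the mover play $\varepsilon_k\zeta^t$. The other agent samples with independent randomness, and its field is
\begin{equation}\label{eq:other}
\varepsilon_{k-1}\Big(T_k\one-\theta^{k-1}-R\sum_{T_k\le u<t}\zeta^u\Big).
\end{equation}

Regularity and \eqref{eq:frame} give $|\theta^l_a-\bar\theta^l|\le44\rho k\le k/20$ for $l=k-1,k$. Hence $\zeta^u=-\one$ for $u<\bar\theta^k-k/10$. This covers at least the first $0.35k-O(1)$ rounds of the window and leaves at most $0.6k+O(1)$ rounds. So each coordinate of the sum in \eqref{eq:other} is at most $0.25k+O(1)$. The matrix $R$ is stochastic, and $T_k-\theta_a^{k-1}\ge0.45k-O(1)$. Thus each coordinate in the parentheses is at least $k/6$, and the other agent deviates during the window with probability $O(ke^{-ck})$.

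At $t=T_{k+1}$ the sum equals $(T_k+T_{k+1})\one-2N^k$. Then \eqref{eq:other} equals $\varepsilon_{k+1}(T_{k+1}\one-\theta^{k+1})$, which completes the induction. The failure probabilities are summable in $k$.
\end{proof}

\section{Averaging}\label{app:average}

The terms $\psi_a$ could bias the drift and so blur the phase of the oscillation. We exclude this by showing that the law of the chain is almost invariant under translations.

\begin{lemma}\label{lem:smooth}
Start the sweep chain at any sweep $k_1$ from any state, and let $z\in\{0,1\}^{10}$. Let $V_k$ be the total variation distance between the laws of $(\theta^k,\theta^{k+1})$ and $(\theta^k,\theta^{k+1}+2Rz)$. Then for $L\ge2$,
\[
\sum_{k_1\le k<k_1+L}V_k\le C\sqrt{L\log L}.
\]
\end{lemma}

\begin{proof}
Each $\theta^k$ lies in a deterministic coset of the lattice $2R\mathbb Z^{10}$. Let $H_k$ be the Shannon entropy of $(\theta^k,\theta^{k+1})$, so that $H_{k_1-1}=0$.

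We have $\theta^{k+1}-2R\theta^k+\theta^{k-1}=\one+2R\xi^k$, and $R$ is diagonalizable with eigenvalues $1$ and $\gamma$. So the response to each forcing term grows at most linearly. By Lemma~\ref{lem:sweep}(a), for $k\le k_1+L$ the vector $\theta^k$ has expected distance $O(L^2)$ from a deterministic point. Therefore $H_{k_1+L-1}=O(\log L)$.

Given $\theta^k$, the vectors $N^k$ and $\theta^{k-1}$ are independent. By \eqref{eq:chain},
\[
H_k-H_{k-1}=H(\theta^{k+1}\mid\theta^k)-H(\theta^{k+1}\mid\theta^k,N^k)=I(N^k;\theta^{k+1}\mid\theta^k).
\]
Fix $\theta^k$. Let $Q$ be the conditional law of $\theta^{k+1}$, and let $Q_v$ be its law given also $N^k=v$. The mutual information for this value of $\theta^k$ is $I=\sum_vP(N^k=v\mid\theta^k)\,\mathrm{KL}(Q_v\|Q)$.

Take $v=\lceil\theta^k\rceil$. By Lemma~\ref{lem:sweep}(b) and Pinsker's inequality, both $Q_v$ and $Q_{v+z}$ are within $C\sqrt I$ of $Q$. Since $Q_{v+z}$ is $Q_v$ translated by $2Rz$, the law $Q$ is within $C\sqrt I$ of its own translate. Averaging over $\theta^k$ gives $V_k\le C\sqrt{H_k-H_{k-1}}$. The Cauchy--Schwarz inequality finishes the proof.
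\end{proof}

Put $\Delta(k)=\delta k+k^{4/5}$.

\begin{lemma}\label{lem:average}
There is an event $\Omega$, whose probability tends to $1$ as $k_0\to\infty$ uniformly in the start, on which the following hold for all $k_0\le k'\le k$.
\begin{enumerate}
\item[(a)] From sweep $k'$ to sweep $k$, each coordinate of $(q,p,d)$ changes by $O(k-k'+\Delta(k))$.
\item[(b)] Suppose that every sweep $l\in[k',k)$ is regular. Suppose also that, on this interval, each argument of a given coordinate of $(q,p)$ keeps its sign and has absolute value at least $\sqrt l$. Then this coordinate changes by $k-k'$ times its velocity in \eqref{eq:ode}, up to $O(\Delta(k))$.
\item[(c)] If the hypotheses of (b) hold for all coordinates, then $d$ changes by $k-k'+O(\Delta(k))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only finitely many values $g$ can occur in Lemma~\ref{lem:sweep}(c). For each of them, each coin $a$, and each residue class modulo $8$, consider
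\[
\sum_l\big(\xi_a^l-E[\xi_a^l\mid\theta^l]\big)\qquad\text{and}\qquad\sum_l\psi_a(\theta_a^l+g),
\]
where $l$ runs over that class in $[k_0,k)$. Let $\Omega$ be the event that, for every $k\ge k_0$, all these sums have absolute value at most $k^{4/5}$.

The first sum is a martingale whose increments have bounded conditional exponential moments. It exceeds the bound with probability $O(e^{-ck^{3/5}})$.

For the second sum, split $[k_0,k)$ into blocks of length $L=\lceil\sqrt k\rceil$, the last possibly shorter. Condition on the history at the start of a block, and apply Lemma~\ref{lem:smooth} with $z$ the unit vector of a coin $b\ne a$. The translation moves $\theta_a^{l+1}$ by $\chi=(2-\sqrt2)r_b$, so for each integer $j\neq0$,
\[
|1-e^{2\pi\mathrm ij\chi}|\;\big|Ee^{2\pi\mathrm ij\theta_a^{l+1}}\big|\le2V_l .
\]
Since $\chi$ is a quadratic irrational, the first factor is at least $c/|j|$. The function $\psi_a$ is smooth and has mean zero, so its Fourier series gives $|E\psi_a(\theta_a^{l+1}+g)|\le CV_l$.

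Each block sum therefore has conditional mean $O(\sqrt{L\log L})$, and these means total $O(k^{3/4}\sqrt{\log k})$. The centered block sums are $O(\sqrt k)$ martingale differences of size $O(\sqrt k)$. By Azuma's inequality, the second sum exceeds the bound with probability $O(e^{-ck^{1/10}})$. A union bound gives $P(\Omega)\to1$.

Part (a) follows from \eqref{eq:clock} and \eqref{eq:qp}, because the conditional means of $\xi^l$ are bounded.

For (b) and (c), apply Lemma~\ref{lem:sweep}(c) with $\ell=\rho\sqrt l$. In odd sweeps $g=0$. In even sweeps, $\theta^l\equiv\pm\rho q^l$ if $l\equiv0\pmod4$, and $\theta^l\equiv\pm\rho p^l$ if $l\equiv2\pmod 4$. By regularity, a core coin sees $\zeta_7\zeta_8=1$ in the first case and $\zeta_7\zeta_8=-1$ in the second. A marker sees all core coins equal, which makes $w_+=w_-=0$. So for a coin whose arguments are at least $\sqrt l$ in absolute value,
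\[
g=g_a=\frac{2\rho}{r_a}\sum_bJ_{ab}\sgn(\theta^l_b-\theta^l_a),
\]
where $J=J^+$ in the first case and $J=J^-$ in the second. In particular, $g_6=0$ in the first case and $g_5=0$ in the second.

On the interval, $g_a$ depends only on $l$ modulo $8$. On $\Omega$ we may therefore replace $\xi_a^l$ by $g_a$ when summing \eqref{eq:qp}, at a total cost of $O(\Delta(k))$. This yields four times the velocity in \eqref{eq:ode} once in every four sweeps, which proves (b). Finally, $\sum_ar_ag_a=0$ because $J$ is symmetric, so \eqref{eq:clock} gives (c).
\end{proof}

\section{Stability of the Spiral}\label{app:track}

\begin{lemma}\label{lem:track}
Let $0<\alpha<1/20$, and let $\delta$ and $1/k_0$ be sufficiently small in terms of $\alpha,\eta,\rho$. From an admissible start, on $\Omega$, every sweep is tame, and there are $h(k)>0$ such that for all $k_0\le l\le k$,
\begin{gather*}
\|x(k)-h(k)x^*(k/h(k))\|_\infty+\|y(k)\|_\infty+|d^k-k|\le\alpha k,\\
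|\log h(k)-\log h(l)|\le\alpha\big(1+\log(k/l)\big).
\end{gather*}
If $\delta=0$, one can take $h(k)=s_0$ for all $k$.
\end{lemma}

\begin{proof}
We cut time into stages $j=3,4,\dots$, the first of which begins at $k_0$. If stage $j$ begins at sweep $k$, record
\[
v_i=k-x_i(k)\quad(j-3\le i\le j),\qquad B=\max_{0\le i\le3}1.5^{-i}|y_{j+i}(k)|,
\]
and end the stage at $k'=\lceil1.25v_j\rceil$.

Let $M(a_0,a_1,a_2,a_3)=(a_1,a_2,a_3,2a_3-a_0)$. Its eigenvalues are $\lambda$, $1$, and two complex numbers of modulus $\lambda^{-1/2}$. Write $v=s(1,\lambda,\lambda^2,\lambda^3)+\nu$, with $\nu$ in the invariant complement of this eigenvector. Choose a norm on the complement that $M$ does not expand. Put $\Delta=\Delta(10s)$.

The induction hypothesis is that all sweeps up to $k$ are regular, that $|p_5^k|,|q_6^k|\le3k$, and that
\begin{equation}\label{eq:hyp}
B+\|\nu\|+|k-1.25\lambda^2s|+\Delta\le c_0s
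\end{equation}
for a small constant $c_0$. In the first stage, $s=s_0+O(1)$ and the first three terms are $O(1)$.

\emph{One stage.} Let $k\le l\le k'$. Suppose that the sweeps in $[k,l)$ are regular and satisfy
\begin{equation}\label{eq:boot}
x_{j-3},\ x_{j-2},\ x_{j-1}\ge s/2,\qquad \|y\|_\infty\le s/10 .
\end{equation}
By \eqref{eq:core} and Lemma~\ref{lem:average}(b),
\[
x_i(l)=l-v_i+O(\Delta)\quad(j-2\le i\le j),\qquad y_i(l)=y_i(k)+O(\Delta)\quad(j-3\le i\le j-1).
\]
The same estimates hold at all earlier sweeps of the stage. Recall that $y_{j+1}=-y_{j-3}$. The only arguments that can be small are therefore
\[
x_j(l)=l-v_j+O(\Delta),\qquad x_j(l)-y_{j+1}(l)=l-v_j-y_{j+1}(k)+O(\Delta).
\]
Remove an interval of length $O(\Delta)$ around each of the two zeros. Apply Lemma~\ref{lem:average}(a) on the removed intervals, and parts (b) and (c) on the at most three that remain. The two signs differ on a remaining interval of length at most $|y_{j+1}(k)|$. We obtain
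\begin{align*}
x_{j-3}(l)&=v_j-v_{j-3}-|l-v_j|+O(B+\Delta),\\
|y_j(l)|&\le|y_j(k)|+2.1|y_{j+1}(k)|+O(\Delta),\\
|p_5^l|,\ |q_6^l|&\le3k+2.1(l-k)+O(\Delta),\\
d^l-d^k&=l-k+O(\Delta).
\end{align*}
Lemma~\ref{lem:average}(b), applied on all of $[k_0,l)$, places the markers within $O(\Delta)$ of $(lq^*,lp^*)$.

On the exact spiral, the three coordinates in \eqref{eq:boot} are at least $0.25\lambda^2s>0.8s$ throughout the stage, and all $|x_i|$ are at most $l$. So for small $c_0$, sweep $l$ is again regular and satisfies \eqref{eq:boot}. By induction on $l$, the estimates hold up to $k'$. They also give $|p_5^{k'}|,|q_6^{k'}|\le3k'$.

\emph{All stages.} Mark the quantities of the next stage by primes. Since $x_{j+1}=-x_{j-3}$, the estimates give $v'=Mv+O(B+\Delta)$. Using $1+2.1\cdot1.5<1.5^4$, we get
\begin{gather*}
s'=\lambda s+O(B+\Delta),\qquad B'\le1.5B+O(\Delta),\qquad \|\nu'\|\le\|\nu\|+O(B+\Delta),\\
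|k'-1.25\lambda^2s'|=O(\|\nu\|+B+\Delta).
\end{gather*}
For small $c_0$ we have $s'\ge1.8s$. Put $\beta=\delta+k_0^{-1/5}$, so that $\Delta/s=O(\beta)$. The recursions show first that $B/s=O(\beta)$, and then that $\|\nu\|/s=O(\beta)$, uniformly over the stages. Thus \eqref{eq:hyp} persists if $\beta$ is small.

Set $h=s/\lambda^{j-3}$ during stage $j$. Then $x(l)=hx^*(l/h)+O(\beta l)$ and $y(l)=O(\beta l)$. Summing the geometrically growing errors gives $d^l=l+O(\beta l)$. From one stage to the next, $\log h$ changes by $O((B+\Delta)/s)=O(\beta)$. This proves both bounds.

If $\delta=0$, the ratios $\Delta/s$ decay geometrically and have sum $O(\beta)$. By the recursion for $B$, the ratios $B/s$ also have sum $O(\beta)$. Hence $h=s_0(1+O(\beta))$ in every stage. Since $x^*$ is Lipschitz, we may replace $h$ by $s_0$.
\end{proof}

\section{Oscillation in the Ten-Coin Game}\label{app:profile}

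Fix a small $\alpha>0$. Let $G$ be the event on which the conclusions of Lemmas~\ref{lem:couple} and~\ref{lem:track} hold. For small $\delta$ and large $k_0$, we have $P(G)\ge1-\alpha$ from every admissible start.

For even $l$, let $I_l$ be the interval between $\theta_1^l$ and $\theta_3^l$. Let $I_l^+$ and $I^-_l$ be obtained by extending and shrinking it by $\sqrt l+1$ at each end. On $G$, the set of rounds with $\sigma_1^t\ne\sigma_3^t$ contains the integers of $\bigcup I_l^-$ and is contained in $\bigcup I_l^+$. Each $I_l^+$ lies in window $l$. By \eqref{eq:frame} and Lemma~\ref{lem:track},
\begin{equation}\label{eq:length}
|I_l|=\begin{cases}\rho l\varphi(l/h(l))+O(\alpha l),&l\equiv0\pmod4,\\ O(\alpha l),&l\equiv2\pmod4.\end{cases}
\end{equation}
Also, for $l\ge k_0/\alpha$, window $l$ has length $l(1+O(\alpha))$ and $T_l=\frac12l^2(1+O(\alpha))$. We will use that $\varphi(u)$ is Lipschitz in $\log u$.

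\subsection{Proof of Theorem~\ref{thm:profile}}

Take $\delta=0$ and any admissible start. Let $t$ be large, and put $k=\sqrt{2t}$ and $m=\lceil1/\alpha\rceil$. Let $D^\pm$ be the union of the $I_l^\pm$ over even $l\ge k/2$. On $G$, the earlier windows end before $t$, so
\[
P(t\in D^-)-\alpha\le P(\sigma_1^t\ne\sigma^t_3)\le P(t\in D^+)+\alpha .
\]

Adding an integer multiple of $\one$ to $\theta^l$ adds the same vector to $N^l$, in law. By \eqref{eq:chain}, translating $(\theta^\kappa,\theta^{\kappa+1})$ by $(0,2m\one)$ therefore translates each later $\theta^l$ by $2m(l-\kappa)\one$, jointly in law. For an integer $\kappa\in[k/4,k/2]$, let
\[
D_\kappa^\pm=\bigcup_{l\ge k/2,\ l\text{ even}}\big(I_l^\pm+2m(l-\kappa)\big).
\]
Let $V_\kappa$ be as in Lemma~\ref{lem:smooth}, with $z=\one$ and $k_1=k_0$. Then $|P(t\in D^\pm)-P(t\in D_\kappa^\pm)|\le mV_\kappa$. By that lemma, the average of this bound over $\kappa$ tends to $0$ as $t\to\infty$. It remains to find, on $G$, the proportion of $\kappa$ for which $t\in D_\kappa^\pm$.

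Let window $l_0$ contain $t$, so that $l_0=k(1+O(\alpha))$. Only indices with $0\le l_0-l=O(m)$ can contribute. Up to moving each interval by $O(m^2)$, the condition says that $t-2m(l_0-\kappa)$ lies in one of these $I_l^\pm$.

As $\kappa$ varies, these points form an arithmetic progression of step $2m$ that spans $mk/2+O(m)$ rounds. Four consecutive windows in this range have total length $4k(1+O(\alpha))$. By \eqref{eq:length}, they contain two intervals of total length $\rho k\varphi(k/s_0)+O(\alpha k)$. The required proportion is therefore
\[
\frac\rho4\varphi(k/s_0)+O(\alpha+1/m)+o(1).
\]
This proves the theorem with error $O(\alpha)$, and $\alpha$ was arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:open}}

Fix $\rho$, and define $\Phi(u)=\frac1{2u^2}\int_0^uv\varphi(v)\,dv$. This function is periodic and Lipschitz in $\log u$. It is not constant, since $(2u^2\Phi(u))'=u\varphi(u)$ and $\varphi$ is not constant.

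Work on $G$, and let $T$ lie in a late window $k$. By \eqref{eq:length}, the number of rounds before $T$ with $\sigma_1^t\ne\sigma_3^t$ is
\[
\frac\rho4\int_0^kl\,\varphi(l/h(k))\,dl+O(\alpha k^2).
\]
Here we replaced $h(l)$ by $h(k)$, at a cost of order $\alpha\int_0^kl(1+\log(k/l))\,dl=O(\alpha k^2)$. The frequency of these rounds is thus $\rho\Phi(k/h(k))+O(\alpha)$.

By Lemma~\ref{lem:track}, $\log(k/h(k))$ tends to infinity in steps of size $O(\alpha)$. So the frequency comes within $O(\alpha)$ of both $\rho\max\Phi$ and $\rho\min\Phi$ infinitely often. For small $\alpha$ it diverges. By the law of large numbers for martingales, $\bar X^T$ then diverges almost surely on $G$. Fix such an $\alpha$, together with suitable $\delta>0$ and $k_0$.

Now start from $X_i^0\propto e^{\eta W_i}$, where $\|W_1-w\|_\infty<\delta$ and $\|W_2\|_\infty<\delta$. These profiles form an open set. Every finite sequence of actions has positive probability. After a large even number of rounds, the sums of the two agents' actions can equal any prescribed vectors in $(2\mathbb Z)^{10}$. Since $R$ is invertible and stochastic, the fields reach an admissible start with positive probability. The Markov property then gives divergence with positive probability.

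Finally, take the union of these open sets over $\rho$. Its closure contains the uniform profile, because $w\to0$ as $\rho\to0$. \qed

\section{Amplifying the Oscillation}\label{app:amplify}

\subsection{Proof of Theorem~\ref{thm:main}}

Between consecutive zeros, $\varphi$ increases strictly and then decreases strictly. So there are a level $b$ and a number $u_1$ with
\[
\{\varphi>b\}=\bigcup_{j\in\mathbb Z}(u_1\lambda^{4j},u_1\lambda^{4j+2}).
\]
Write $\varphi_t=\varphi(\sqrt{2t}/s_0)$. Summing a geometric series shows that the rounds with $\varphi_t>b$ have upper density $\lambda^4/(1+\lambda^4)>0.919$ and lower density $1/(1+\lambda^4)<0.081$. These densities are continuous in the level and do not depend on $s_0$. Choose $\beta>0$ so that $\{t:\varphi_t>b+\beta\}$ has upper density above $0.915$ and $\{t:\varphi_t\ge b-\beta\}$ has lower density below $0.085$.

Put $\rho=10^{-3}$, and choose $n$ with $16/(n\rho^2\beta^2)<0.004$. Each agent now picks $n$ coin vectors, and agent 1 receives
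\[
\sum_{i=1}^nK^iA(\sigma^{(i)},\tau^{(i)}).
\]
Since $A$ is tie-free, so is this game when $K$ is large. The uniform profile is a Nash equilibrium. Let $S$ be the set of actions for which the proportion of $i$ with $\sigma_1^{(i)}\ne\sigma_3^{(i)}$ exceeds $\rho b/4$. None of these choices depends on $\eta$.

From product initial strategies, the $n$ components are independent runs of stochastic MWU in the ten-coin game, with learning rates $\eta K^i$. Apply Theorem~\ref{thm:profile} to each, with $\alpha=\rho\beta/8$ and a common $k_0$. For large $t$, the proportion that defines $S$ has mean within $\rho\beta/8$ of $\rho\varphi_t/4$ and variance at most $1/(4n)$.

By Chebyshev's inequality, $P(\sigma^t\in S)>0.996$ when $\varphi_t>b+\beta$, and $P(\sigma^t\in S)<0.004$ when $\varphi_t<b-\beta$. Hence $\limsup F_T(S)\ge0.915\cdot0.996>0.91$ and $\liminf F_T(S)\le0.085+0.004<0.09$. \qed

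\subsection{Proof of Corollary~\ref{cor:uniform}}

We load the initial strategies through extra actions that are used only in the first round, as Wang \cite{Wang} does for fictitious play.

Take the game of Theorem~\ref{thm:main}, and write its initial strategies as $X_i^0\propto e^{\eta Y_i}$. Theorem~\ref{thm:profile} was proved for every admissible start, so we may perturb the fields to give each $Y_i$ distinct entries. Add actions $\star_1,\dots,\star_m$ for each agent, with payoffs
\[
A(\sigma,\star_j)=Y_1(\sigma)+jL,\qquad A(\star_i,\tau)=-Y_2(\tau)-iL,\qquad A(\star_i,\star_j)=(j-i)L .
\]
For large $L$ the new game is tie-free, and every new action is worse than every old one by at least $L/2$ against any action of the opponent.

For large $m$, with probability above $0.995$ both agents play new actions in round $0$. Their weights on the old actions are then proportional to $e^{\eta Y_i}$. The probability that a new action is ever played again is at most $2m\sum_{t\ge1}e^{-\eta tL/2}$, which is below $0.005$ for large $L$. So with probability above $0.99$, play from round $1$ onward can be coupled to the process of Theorem~\ref{thm:main}. \qed

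\end{document}
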